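# Minimum-time planning for many point robots in a given homotopy class: an exact formula for triangular velocity sets and a factor of two for speed limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential convex programming gives only local guarantees for multi-robot trajectory planning, even after the homotopy class of the trajectory is fixed. This paper studies the global problem inside a class. The robots are points in the obstacle-free plane, their number is arbitrary, and their velocities lie in a common open convex set. When this set is a triangle, three explicit inequalities are proved to be necessary and sufficient for executing a class in a given time. The minimum time then has a closed formula, which can be evaluated in time polynomial in the number of robots and the size of the input. Any two feasible trajectories of the same class and duration are joined through feasible trajectories. Triangles are the only bounded velocity sets for which inequalities of this type are always sufficient. Under a Euclidean speed limit, the formula gives the minimum time within a factor of two.

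**Keywords:** Non-convex optimal control; Multi-robot trajectory planning; Homotopy class; Minimum time; Global optimality

## 1. Introduction

Collision avoidance makes an optimal control problem non-convex. Zhang, Jin and Li [1] point to three consequences: the running time has no bound, an initial guess is needed, and the answer may be only locally optimal. Their penalty boundary algorithm accepts an infeasible guess, converges to a KKT point under suitable conditions, and is tested on multi-robot planning. The standard guarantees for sequential convex programming remain of this local kind [2].

Part of the non-convexity is topological. Planar robots trace a braid in space-time, and no collision-free deformation changes its class. Convex inner approximations of the collision-free set, such as those that motivate [1], can therefore aim at best for the optimum of the current class. This raises two questions. Can the optimal value of a class be found in bounded time? Can a bad trajectory be separated from better ones of the same class?

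Earlier work falls into three groups. The first restricts the geometry. Shortest paths of one robot in a given class are computed in [3], robots confined to fixed roadmaps are treated in [4], and two freely moving robots in [5]. The second group executes prescribed braids with many robots [6,7], but does not determine the least possible time. The third concerns the energy cost. There, uniqueness of the optimum in a class would follow from a curvature conjecture, one consequence of which is proved in [8]. I know of no earlier polynomial-time computation, exact or within a constant factor, of the minimum time of a class for an unbounded number of freely moving robots.

The approach here starts from a simple obstruction. If a line moves faster than every robot, then a robot overtaken by the line stays behind it. Some braids cannot be executed under this rule. The main result is that, for triangular velocity sets, there is no other obstruction. Such sets describe, for example, vehicles with a bounded forward speed and a bounded heading angle.

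Several ingredients come from elsewhere. For a single direction, the order on half-planes used below is that of the cut-curve lattice of Bessis [9], from which Haettel [10] builds an $\ell^\infty$ metric. The form of the theorem, a cut condition that turns out to be sufficient, parallels homotopic wire routing [11]. The arc surgery in Section 4 is Hatcher's [12], and the use of compressed words follows Schleimer [13]. The new step is to satisfy the conditions of three directions by one planar motion.

The contributions, all for point robots with first-order dynamics and no obstacles, are as follows.

- For triangular velocity sets, feasibility of a class is characterized exactly, and its feasible trajectories are shown to form a connected set (Theorem 1).
- The criterion, and hence the minimum time, is computed in polynomial time (Theorem 2).
- The criterion is shown to be insufficient for every other bounded convex velocity set (Theorem 3). It still gives a factor of two for Euclidean speed limits (Corollary 2).

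Section 2 states the problem and the lower bound. Section 3 introduces a relaxed model and the planning algorithm. Section 4 proves the main results, Section 5 gives examples, and Section 6 concludes. Cited facts are collected in the Appendix.

## 2. Problem statement

This section gives the model and the quantity that governs it.

### 2.1. Problem model

A *configuration* is a tuple $z=(z_1,\dots,z_M)$ of distinct points of $\mathbb R^2$. A *motion* is a continuous path of configurations. Fix configurations $a$ and $b$, and a homotopy class $\beta$ of motions from $a$ to $b$. Let $U\subset\mathbb R^2$ be nonempty, open, bounded and convex, and put $h_U(n)=\sup_{u\in U}\langle n,u\rangle$.

**MTP:**

$$
\begin{aligned}
T^*=\inf\ & T\\
\text{s.t. }\ &\dot z_i(\tau)\in U,\qquad z_i(\tau)\ne z_j(\tau)\quad(i\ne j),\\
&z(0)=a,\qquad z(T)=b,\qquad z\in\beta .
\end{aligned}
\tag{1}
$$

Precisely, a motion is *admissible* if it is Lipschitz and its velocities lie almost everywhere in a compact subset of $U$. An *admissible deformation* is a homotopy of admissible motions, with fixed endpoints, for which one compact subset serves throughout. If $0\in U$, replacing $U$ by its closure does not change $T^*$.

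### 2.2. Linked pairs

A motion extends to a compactly supported isotopy of the plane. Its final map $\varphi$ is called the *transport*. The class of the motion determines $\varphi$ up to compactly supported isotopy fixing the robots.

For $n\neq0$, let $H_n(c)=\{p:\langle n,p\rangle\le c\}$. Place a base point far away in the direction $-n$. Given a configuration $z$ and a region $Z$ containing the base point, let $\pi_z(Z)$ be the subgroup of $\pi_1(\mathbb R^2\setminus z)$ formed by loops in $Z$. For half-planes whose boundaries miss $a$ and $b$ respectively, write

$$
H_n(c)\preceq H_n(c')\quad\Longleftrightarrow\quad \varphi_*\,\pi_a(H_n(c))\subset\pi_b(H_n(c')).
$$

This relation is algebraic. Order the robots by increasing $\langle n,\cdot\rangle$, turning $n$ slightly to break ties, and take the standard free generators $y_1,\dots,y_M$. A half-plane containing $m$ robots has the group $F_m=\langle y_1,\dots,y_m\rangle$, and $\varphi_*$ is Artin's action of the braid (Fact A).

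**Definition 1.** The pair $(i,j)$ is *$n$-linked* if

$$H_n(\langle n,a_i\rangle+\varepsilon)\not\preceq H_n(\langle n,b_j\rangle-\varepsilon)$$

for small $\varepsilon>0$. Put

$$
\Lambda(n)=\max\{\langle n,b_j-a_i\rangle:\ (i,j)\text{ is }n\text{-linked}\}.
\tag{2}
$$

Abelianizing shows that $H\preceq H'$ forces every robot starting in $H$ to end in $H'$. In particular, every pair $(i,i)$ is linked. Moreover,

$$
c'-c>\Lambda(n)\quad\Longrightarrow\quad H_n(c)\preceq H_n(c').
\tag{3}
$$

This is clear if $H_n(c)$ contains no start or $H_n(c')$ contains every goal. Otherwise take the last start $a_i$ in $H_n(c)$ and the first goal $b_j$ outside $H_n(c')$. Then $\langle n,b_j-a_i\rangle>\Lambda(n)$, so $(i,j)$ is not linked, which gives (3).

**Lemma 1.** *Let $H_\tau=H_n(c+h\tau)$. Suppose that during a motion each robot meets $\partial H_\tau$ at most once, at an interior time, and enters $H_\tau$ when it does. Then $H_0\preceq H_T$.*

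**Proof.** While no robot meets the line, the extending isotopy can be chosen to carry the line along, on an arbitrarily large disc. It maps the group of the half-plane onto the group of the later half-plane. When a robot enters along an arc, the group gains one generator: the loop that follows this arc and circles the robot. Hence the transported group only grows. ∎

**Lemma 2.** *If $\beta$ contains an admissible motion of duration $T$, then*

$$
\Lambda(n)<T\,h_U(n)\qquad\text{for all }n\ne0.
\tag{4}
$$

**Proof.** Choose $h<h_U(n)$ with $\langle n,\dot z_i\rangle<h$ for all robots. Suppose a linked pair has $\langle n,b_j-a_i\rangle>hT$. Take a generic $c$ slightly above $\langle n,a_i\rangle$, so that $c+hT<\langle n,b_j\rangle$. Lemma 1 gives $H_n(c)\preceq H_n(c+hT)$, which contradicts linkedness. Thus $\Lambda(n)\le hT$. ∎

## 3. Wall model and planning algorithm

In this section $U$ is a triangle with outward normals $n_1,n_2,n_3$, and $T>0$ is fixed. The velocity constraint is replaced by finitely many one-way walls.

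### 3.1. Wall model

Subtracting a constant velocity $v$ from all robots lowers both sides of (4) by $T\langle n,v\rangle$. We may therefore assume $0\in U$, so that $h_k=h_U(n_k)>0$. Scale the normals so that $\sum n_k=0$ and $\sum h_k=1$. Use the space-time coordinates

$$
x_k=h_k\tau-\langle n_k,p\rangle,\qquad x_1+x_2+x_3=\tau .
\tag{5}
$$

A velocity lies in $U$ exactly when all three coordinates have positive derivative. The values of $x_k$ at the events $(0,a_i)$ and $(T,b_i)$ are called the *$k$-levels*.

**Assumption 1.** For each $k$, the $2M$ levels are distinct.

This assumption is removed in the proof of Theorem 1.

Let $\varepsilon>0$ be less than a third of the smallest gap between levels of the same family. For each $k$-level $c$, choose $s\in(c,c+\varepsilon)$, and call the plane $x_k=s$ a *wall*. The walls divide space-time into convex *cells*.

Three walls $x_k=s_k$, one from each family, meet at the time $s_1+s_2+s_3$. This event is called a *flip*. Choose the walls so that the flip times are distinct and differ from $0$ and $T$.

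A motion is *one-way* if each robot meets each wall at most once, passing from $x_k<s$ to $x_k>s$. Its speed is unrestricted. Every admissible motion is one-way, and the next lemma shows that this relaxation loses nothing.

**Lemma 3.** *Every one-way motion from $(0,a)$ to $(T,b)$ is homotopic to an admissible one. Two admissible motions that are homotopic through one-way motions are joined by an admissible deformation.*

**Proof.** Consider a compact family of one-way motions. Replace each member by its linear interpolation on a common fine time grid. This preserves collision avoidance, the class and the one-way property. For an admissible member, the straight homotopy to its interpolation is admissible.

Now $|\dot x_k|\le C$ along all robot paths. By compactness there is $\eta>0$ such that $\dot x_k>0$ whenever $x_k$ is within $\eta$ of a wall of family $k$. Take $\eta$ smaller than the distances between walls and levels.

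Choose $\delta>0$ with $\delta T$ smaller than every gap between levels. For small $\kappa\in(0,\delta/(2C))$, there are increasing piecewise linear homeomorphisms $g_k$ of $\mathbb R$ such that:

- $g_k$ fixes the start levels and lowers the goal levels by $\delta T$;
- $g_k$ has slope $\kappa$ outside the $\eta$-neighbourhoods of the walls.

They exist because a wall separates any two consecutive levels. Define

$$
G(x)_k=g_k(x_k)+\delta\,(x_1+x_2+x_3).
\tag{6}
$$

The map $G$ fixes all start and goal events. It satisfies $\langle G(x)-G(x'),x-x'\rangle>0$ for $x\ne x'$. Hence $G_\lambda=(1-\lambda)\,\mathrm{id}+\lambda G$ is injective for $0\le\lambda\le1$.

Along each robot path, every coordinate of $G$ has bounded derivative, at least $\delta-\kappa C\ge\delta/2$. So time increases along the images under $G_\lambda$, and these images form collision-free motions. They are admissible for $\lambda=1$. If the original motion is admissible, they are admissible for every $\lambda$. Both claims follow. ∎

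### 3.2. States, drift and exits

A *state* consists of a time $\tau\in[0,T)$ that is not a flip time, a configuration $z$ off the walls, and a remaining class of motions from $z$ to $b$. A *completion* is a one-way motion from $(\tau,z)$ to $(T,b)$ in that class.

For a wall $x_k=s$, let $A$ and $B$ be the half-planes $\{x_k\ge s\}$ at the times $\tau$ and $T$. The state is *valid* if $A\preceq B$ for every wall, with respect to the remaining class. By Lemma 1, every state that has a completion is valid.

Let $d_k(x)$ be the distance from $x_k$ to the walls of family $k$, truncated at $1$. The *drift* is the flow

$$
\dot x_k=\frac{d_k}{d_1+d_2+d_3}.
\tag{7}
$$

Away from the flips, this field is bounded, locally Lipschitz and tangent to every wall. Drifting robots therefore neither collide nor cross walls, and validity is preserved. Between flips, the drift provides a frame in which all wall lines are at rest.

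Suppose that the next flip involves the walls $x_k=s_k$ and occurs before $T$. Let $A_k,B_k$ be their half-planes. Until the flip,

$$\Delta=\{x_1<s_1,\ x_2<s_2,\ x_3<s_3\}$$

is a shrinking triangle that no other wall crosses. Robots inside $\Delta$ must leave it, and no robot can enter it.

An *exit* is a simple arc in $\Delta$ from a robot to an interior point of a side, avoiding the other robots. To *slide* along an exit is to move that robot along it and just across the side, while the others rest in the drift frame.

The *loop* of an exit through side $k$ comes from the base point through $A_k$, follows the arc, circles the robot and returns. It is defined up to conjugation by $\pi_z(A_k)$. In a valid state, the exit is *safe* if the transport of its loop lies in $\pi_b(B_k)$. A slide adds this loop to the group of one wall and leaves the other groups unchanged. Hence the new state is valid exactly when the exit is safe.

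### 3.3. Taut rays and the algorithm

Since $s_1+s_2+s_3<T$, the set $B_1\cap B_2\cap B_3$ has interior points. Choose a generic one, $o$. For a robot $p$ in $\Delta$, let $R$ be the straight ray from $b_p$ pointing away from $o$. By convexity, for each $k$,

$$
w\in R\cap B_k\quad\Longrightarrow\quad [b_p,w]\subset B_k .
\tag{8}
$$

Let $\varphi$ be the transport of the remaining class. Isotope $\varphi^{-1}(R)$, with compact support and fixing the robots, to a curve $\rho$ in general position that has the fewest crossings with the three lines $\partial A_k$.

Then $\rho$ forms no robot-free bigon with any of these lines. Otherwise, pushing $\rho$ across an innermost bigon removes two crossings with one line. Each other line meets the straight side of the bigon at most once, and if it does, it also meets the curved side. So the total would decrease.

Let $e_p$ be the part of $\rho$ from the robot to its first point on $\partial\Delta$.

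**Algorithm 1.**

1. Compute $\Lambda(n_k)$ for $k=1,2,3$. If some $\Lambda(n_k)\ge Th_k$, report infeasibility.
2. Treat the flips in $(0,T)$ in order. While $\Delta$ contains a robot $p$, slide it along $e_p$. Then drift past the flip.
3. After the last flip, move all robots linearly to their goals.
4. Convert the motion by Lemma 3.

There are $6M$ walls, so at most $6M^2$ slides occur.

## 4. Main technical result

**Theorem 1.** *Let $U$ be an open triangle with outward normals $n_1,n_2,n_3$. For all $M$, $a$, $b$, $\beta$ and $T>0$:*

1. *The class $\beta$ contains an admissible motion of duration $T$ if and only if*
$$
\Lambda(n_k)<T\,h_U(n_k),\qquad k=1,2,3.
\tag{9}
$$
2. *Any two such motions are joined by an admissible deformation of constant duration $T$.*

### 4.1. Safe exits

**Lemma 4.** *Consider a valid state and a robot $p$ in $\Delta$.*

*(a) The exit $e_p$ is safe.*

*(b) Let $f$ be a safe exit of another robot. Suppose that $f$ crosses $e_p$ transversally and forms no robot-free bigon with it. Let $w$ be the first point of $e_p$ on $f$. Then the exit that follows $e_p$ until just before $w$, and then runs beside $f$ to its side, is safe.*

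**Proof.** In case (a), let $w$ be the endpoint of $e_p$, let $k$ be its side, and put $Z=A_k$. In case (b), let $k$ be the side of $f$, and let $Z$ be $A_k$ together with a thin finger covering $f$ and its robot. In both cases $\varphi_*\pi_z(Z)\subset\pi_b(B_k)$.

*Step 1: the transport can be chosen with $\varphi(Z)\subset B_k$.* Since $h_k>0$, the region $Z$ lies in the interior of $B_k$ outside a compact set. Closing a long part of $\partial Z$ through the base point gives a loop in $Z$. Hence $\varphi(\partial Z)$ is homotopic, with its ends fixed, to a curve in the interior of $B_k$. By Fact B, removing bigons makes it disjoint from $\partial B_k$. Then $\varphi(Z)\subset B_k$.

*Step 2: the intersection at $w$ cannot be removed.* Work in the universal cover of $\mathbb R^2\setminus z$. Fix a lift $\tilde w$ of $w$. Let $\tilde\rho$ be the lift of $\rho$ through $\tilde w$, and let $\tilde Z$ be the component of the preimage of $Z$ containing $\tilde w$.

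We find a separating arc in $\tilde Z$ that $\tilde\rho$ crosses exactly once. By Fact B, $\tilde\rho$ crosses each lift of each line $\partial A_l$ at most once. In case (a), take the lift of $\partial A_k$ through $\tilde w$.

In case (b), let $\tilde f$ be the lift of $f$ through $\tilde w$. It ends on a lift $\tilde\ell$ of $\partial A_k$. The initial part of $\tilde\rho$, over $e_p$, crosses $\tilde f$ exactly once by Fact B. After that, $\tilde\rho$ leaves the lifted triangle across a lifted line, which it cannot cross again. So $\tilde\rho$ crosses $\tilde f$ exactly once in total. If $\tilde\rho$ meets $\tilde\ell$, take $\tilde\ell$. Otherwise take the union of $\tilde f$ and one half of $\tilde\ell$. Either arc is properly embedded, so it separates the cover.

The chosen arc projects away from robot $p$. Under a compactly supported isotopy of $\rho$ fixing the robots, the two ends of $\tilde\rho$ therefore stay on opposite sides of it. Thus $\tilde\rho$ always continues to meet $\tilde Z$.

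*Step 3: straightening.* With $\varphi$ as in Step 1, isotope $\rho$ to $\rho'=\varphi^{-1}(R)$. By Step 2, the lifted curve meets $\tilde Z$ at some point, lying over $w'\in Z$.

The cover is simply connected and $\tilde Z$ is connected. Hence the loop of the proposed exit is homotopic to a loop that travels in $Z$ to $w'$, follows $\rho'$ to robot $p$, circles it and returns. We have $\varphi(Z)\subset B_k$, and (8) gives $[b_p,\varphi(w')]\subset B_k$. So the transport of this loop lies in $B_k$. ∎

### 4.2. Existence and connectedness

**Proposition 1.** *Every valid state has a completion, and any two of its completions are homotopic through completions.*

**Proof.** Use induction on the number of flips remaining before $T$, and then on the number of robots in $\Delta$.

*Case 1: no flip remains.* Let the robots drift until time $T$. By validity, robot $i$ has not crossed the wall just above any of its goal levels. Its final coordinates therefore satisfy $x_k<x_k(T,b_i)+\varepsilon$ for all $k$. They sum to $T$, so also $x_k>x_k(T,b_i)-2\varepsilon$. Thus every robot is already in the cell of its goal.

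These cells are convex and distinct. The linear motion to $b$ is therefore collision-free and one-way. Every one-way motion to $b$ stays in the same cells, so it is linearly homotopic to this one.

It remains to check the class. After the linear motion, the remaining class is a pure braid $\gamma$. Validity for the walls of family $1$ gives $\gamma(F_m)\subset F_m$ for every $m$. Since $\gamma$ fixes $y_1\cdots y_M$, we have $\gamma(y_M)=uy_M$ with $u\in F_{M-1}$. This element is conjugate to $y_M$, so setting $y_M=1$ gives $u=1$. Thus $\gamma$ fixes $y_M$ and $y_1\cdots y_{M-1}$. Repeating the argument shows that $\gamma$ fixes every generator. By Fact A it is trivial.

*Case 2: a flip remains and $\Delta$ contains no robot.* Each robot has $x_k>s_k$ for some $k$. This persists along a completion and along the forward drift, so the drift from any point of a completion avoids the next flip. Drifting past that flip gives a valid state, to which the induction hypothesis applies. This proves existence.

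Write $\Phi_{\sigma,\tau}$ for the drift from time $\sigma$ to time $\tau$. A completion $z$ can be delayed to

$$\tau\longmapsto\Phi_{\sigma(\tau),\tau}\,z(\sigma(\tau)).$$

Here $\sigma(\tau)\le\tau$ stays at the initial time until just after the flip. It then increases strictly and catches up with $\tau$ before $T$ and before any later flip. Interpolating between $\sigma$ and the identity gives a homotopy of completions. So every completion is homotopic to one that begins with the same drift past the flip, and induction applies again.

*Case 3: $\Delta$ contains a robot.* Lemma 4(a) gives a safe exit. Sliding along it leaves a valid state with fewer robots in $\Delta$, so a completion exists.

For any safe exit $f$, induction shows that all completions beginning with its slide are homotopic. Denote their class by $[f]$. It does not change when $f$ is isotoped with its endpoint moving along its side.

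*Every completion lies in some $[f]$.* Approximate it piecewise linearly so that no two crossings are simultaneous, and work in the drift frame. Consider the period until just after the first robot leaves $\Delta$. The robots that began outside stay at a positive distance from $\bar\Delta$. Their motion during this period can therefore be postponed until the inside robots have moved.

Straighten the path of the leaving robot near its crossing, and let the others pause during that short stretch. The inside motion now consists of an isotopy $\Psi_t$, $0\le t\le1$, supported in $\Delta$, followed by a slide along a short exit $f_0$.

Put $f=\Psi_1^{-1}(f_0)$. Applying $\Psi_t$ to the stages of the slide along $f$ gives a square of configurations. Across this square, the motion is homotopic through one-way motions to the slide along $f$ followed by $\Psi_t$. The state after that slide has a completion, so $f$ is safe.

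*All the classes $[f]$ agree.* First let $f,f'$ be disjoint safe exits of different robots. The two slides commute and together give a valid state. Completing that state shows that

$$
[f]=[f'].
\tag{10}
$$

Suppose that $\Delta$ contains at least two robots. Fix one, $p$, and let $f$ be a safe exit of another. We prove $[f]=[e_p]$ by induction on the number of crossings of $f$ with $e_p$. Remove all robot-free bigons by isotoping $f$. If no crossing remains, use (10).

Otherwise Lemma 4(b) gives a safe exit $f_1$ of $p$, disjoint from $f$. Push $f$ from $w$ along $e_p$ and across robot $p$. The resulting exit $f_2$ has one crossing fewer with $e_p$. Its loop is the loop of $f$ conjugated by the loop of $f_1$ or its inverse, so $f_2$ is safe. It is disjoint from $f_1$ once $f_1$ is drawn on the other side of their common final stretch. Hence $[f]=[f_1]=[f_2]=[e_p]$.

If $f$ is an exit of $p$ itself, choose another robot $q$. What was just proved gives $[f]=[e_q]=[e_p]$.

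Suppose finally that $\Delta$ contains one robot. Exits through the same side are isotopic. If two different sides are safe, move the robot through their common corner. The resulting state is valid, and the path can be perturbed to cross either side first. So the two classes agree. ∎

**Proof of Theorem 1.** Necessity of (9) is Lemma 2.

Suppose first that Assumption 1 holds. If (9) holds, then (3) shows that the initial state is valid. Proposition 1 and Lemma 3 give an admissible motion, namely the output of Algorithm 1. Any two admissible motions are completions of the initial state, so the same two results give part 2.

To remove Assumption 1, replace $U$ by a nearby generic triangle inside it. Two given admissible motions remain admissible, which proves part 2. For $n'$ near $n$, every $n'$-linked pair is $n$-linked, because breaking ties can only shrink the first group in Definition 1 and enlarge the second. Thus $\limsup_{n'\to n}\Lambda(n')\le\Lambda(n)$, and the strict inequalities (9) survive. This proves part 1. ∎

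**Corollary 1.** *If $U$ is an open triangle containing $0$, then*

$$
T^*=\max_{k=1,2,3}\ \ \max_{(i,j)\ n_k\text{-linked}}\ \frac{\langle n_k,b_j-a_i\rangle}{h_U(n_k)} .
\tag{11}
$$

*Every admissible motion can be deformed through admissible motions, with non-increasing duration, until its duration is arbitrarily close to $T^*$.*

**Proof.** Formula (11) restates (9). For the second claim, slow a nearly optimal motion down to the given duration. Join the given motion to it by Theorem 1, and then speed it up again. ∎

### 4.3. Running time

**Theorem 2.** *Let $a,b,n$ be rational, and let $\beta$ be given by a braid word of length $L$, read along a fixed generic direction. Then $\Lambda(n)$ can be computed in time polynomial in $M$, $L$ and the bit size of the data. The same holds for (9) and (11) when $U$ and $T$ are rational.*

**Proof.** Turning the reading direction to $n$ adds $O(M^2)$ letters to the word. These are found by sorting the starts and the goals.

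Each letter acts on the generators by a substitution of bounded length (Fact A). Introduce one symbol for each generator and each inverse at each stage. This gives a straight-line program of polynomial size for every word $\varphi_*(y_i)$.

Let $r_m$ be the homomorphism that deletes $y_{m+1},\dots,y_M$. A word $v$ lies in $F_m$ exactly when $v\,r_m(v)^{-1}=1$. Embed $F_M$ in the free group on two letters $\xi,\zeta$ by $y_i\mapsto\xi^i\zeta\xi^{-i}$. Fact C then decides this equation in polynomial time. The $O(M^2)$ tests $\varphi_*(y_i)\in F_m$ determine all linked pairs, and hence (2). ∎

**Remark 1.** The polynomial bound concerns feasibility and the optimal value. Algorithm 1 uses at most $6M^2$ slides, but one taut ray may have exponentially many turns as a function of $L$. No polynomial bound is claimed for writing out the trajectory.

### 4.4. Other velocity sets

**Corollary 2.** *Let $0\in U\subset U'\subset\lambda U$, where $U'$ is an open triangle, and let $T'$ be the value (11) for $U'$. Then*

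$$T'\le T^*\le\lambda T'.$$

*Any two admissible motions of the same class and duration are joined by a deformation with velocities in $\lambda U$. For a Euclidean speed limit one can take $\lambda=2$, and $T'$ is computable in polynomial time.*

**Proof.** A motion admissible for $U$ is admissible for $U'$. A motion admissible for $U'$ becomes admissible for $U$ when slowed by the factor $\lambda$. Apply Theorem 1 and Corollary 1. For a disc, use a circumscribed equilateral triangle. Its normals can be taken over $\mathbb Q(\sqrt3)$, where the proof of Theorem 2 is unchanged. ∎

**Theorem 3.** *If the open bounded convex set $U$ is not a triangle, there is an instance with two robots that satisfies (4) for every $n\ne0$ but has no admissible motion of duration $T$.*

**Proof.** Let $K=\bar U$, and let $\|\cdot\|$ be the norm with unit ball $K-K$. If $\|v\|=\theta<1$, write $v=\theta(p-q)$ with $p,q\in K$. Then

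$$(1-\theta)K+\theta p\subset K\cap(K+v).$$

By Fact D, this inclusion is strict for some $v\neq0$. The intersection is then wider than $(1-\theta)K$ in some direction. So it contains points $y$ and $y+v'$ with $\|v'\|>1-\theta$. Shrinking slightly toward an interior point of $K$, we obtain

$$y,\quad y+v',\quad y-v,\quad y+v'-v\ \in U,\qquad\|v\|+\|v'\|>1 .$$

Take $T=1$, $a=(0,v)$ and $b=(y,y+v')$. All differences $b_j-a_i$ lie in $U$, so (4) holds for every class.

Choose a class in which $z_2-z_1$ turns through more than $2\pi$. Let $\psi,\psi'$ be functionals of dual norm one with $\psi(v)=\|v\|$ and $\psi'(v')=\|v'\|$. The relative position meets $\ker\psi$ during its first half-turn and meets $\ker\psi'$ afterwards. Its path therefore has length at least $\|v\|+\|v'\|>1$. Admissible relative velocities have norm at most $1$, so no admissible motion exists. ∎

**Remark 2.** The lower bounds also hold for robots with size or inertia, provided their centres stay distinct and their velocities obey the same limit. For first-order disc robots of diameter $d$, the minimum time tends to $T^*$ as $d\to0$, since every admissible motion has positive clearance.

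## 5. Examples

### 5.1. A constraint that pairs of robots do not detect

Three robots start and end at $(0,0)$, $(1,0)$ and $(2,0)$. Take $n=(1,0)$. Robots 1 and 2 first make a full turn around each other, and then robots 2 and 3 do the same.

The first turn sends $y_1$ to $y_1y_2y_1y_2^{-1}y_1^{-1}$. The second replaces $y_2$ by $y_2y_3y_2y_3^{-1}y_2^{-1}$. The result is not in $F_2$, so $(1,3)$ is linked and $\Lambda(n)=2$, although robots 1 and 3 do not wind around each other.

If the turns are made in the opposite order, the image of $y_1$ lies in $F_2\setminus F_1$, and $\Lambda(n)=1$. The two classes have the same pairwise winding numbers.

### 5.2. The Euclidean gap

Let $U$ be the open unit disc. Two robots start at $(\pm1,0)$ and end at $(0,\pm1)$, and their relative position turns through $3\pi/2$. Then $\Lambda(n)\le\sqrt2$ for every unit vector $n$.

The relative path starts and ends at distance $2$ from the origin and turns through more than $\pi$, so its length is at least $4$. Its speed is below $2$, and hence $T^*\ge2$. Together with Corollary 2, this places the worst-case ratio of $T^*$ to $\sup_{|n|=1}\Lambda(n)$ between $\sqrt2$ and $2$.

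## 6. Conclusion

For any number of planar point robots with a common triangular velocity set, the minimum time of a homotopy class is determined by three families of moving lines. It can be computed in polynomial time without a feasible initial trajectory, and no barrier separates a feasible trajectory from nearly optimal ones of its class. Under a Euclidean speed limit, both statements hold up to a factor of two.

The formula gives a global benchmark for the output of a local method such as [1], although it does not imply that a particular iteration reaches the optimum. The exact Euclidean value, and the corresponding questions with obstacles or a fixed robot size, are not settled here.

## Appendix. Cited facts

**Fact A** (Artin [14]). The braid group acts faithfully on $F_M$. Its $i$-th generator sends $y_i$ to $y_iy_{i+1}y_i^{-1}$, sends $y_{i+1}$ to $y_i$, and fixes the other generators. Every braid fixes $y_1\cdots y_M$, and a pure braid sends each $y_i$ to a conjugate of itself.

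**Fact B** (bigon criterion; [15, Section 1.2]). Suppose two transverse simple proper arcs in a punctured surface, with distinct ends, bound no puncture-free bigon. Then any two of their lifts to the universal cover cross at most once, and their number of crossings is minimal under homotopies fixing the ends.

**Fact C** (Lohrey [16]). Given a straight-line program, that is, an acyclic grammar producing one word, it can be decided in polynomial time whether that word is trivial in the free group of rank two.

**Fact D** (Rogers and Shephard [17]). Let $K$ be a convex body. If every intersection $K\cap(K+v)$ with nonempty interior is homothetic to $K$, then $K$ is a simplex.

## References

[1] Zhang Z, Jin G, Li J. Penalty boundary sequential convex programming algorithm for non-convex optimal control problems. ISA Trans. doi:10.1016/j.isatra.2017.09.014.

[2] Malyuta D, Reynolds TP, Szmuk M, Lew T, Bonalli R, Pavone M, Açıkmeşe B. Convex optimization for trajectory generation. arXiv:2106.09125.

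[3] Hershberger J, Snoeyink J. Computing minimum length paths of a given homotopy class. Comput Geom 1994;4.

[4] Ghrist R, LaValle SM. Nonpositive curvature and Pareto optimal coordination of robots. SIAM J Control Optim 2006;45.

[5] Kamm J, Terpin A, D'Andrea R. A complete analytical characterization of optimal collision-free motion for two robots. arXiv:2610.41558.

[6] Diaz-Mercado Y, Egerstedt M. Multirobot mixing via braid groups. IEEE Trans Robot 2017;33.

[7] Battocletti G, Boskos D, Dimarogonas DV, De Schutter B. Distributed motion planning for multi-robot systems under topological constraints. arXiv:2610.10065.

[8] Panov D, Petrunin A. Braid spaces have no geodesic loops. arXiv:2610.27437.

[9] Bessis D. A dual braid monoid for the free group. J Algebra 2006;302.

[10] Haettel T. Lattices, injective metrics and the $K(\pi,1)$ conjecture. Algebr Geom Topol 2024;24.

[11] Leiserson CE, Maley FM. Algorithms for routing and testing routability of planar VLSI layouts. In: Proc. ACM Symposium on Theory of Computing; 1985.

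[12] Hatcher A. On triangulations of surfaces. Topology Appl 1991;40.

[13] Schleimer S. Polynomial-time word problems. Comment Math Helv 2008;83.

[14] Artin E. Theory of braids. Ann of Math 1947;48.

[15] Farb B, Margalit D. A primer on mapping class groups. Princeton University Press; 2012.

[16] Lohrey M. Word problems and membership problems on compressed words. SIAM J Comput 2006;35.

[17] Rogers CA, Shephard GC. The difference body of a convex body. Arch Math 1957;8.
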